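\documentclass[twoside]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
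\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\hh}{\hat{\mathbf{h}}}
\newcommand{\hstar}{\mathbf{h}^{\star}}
\newcommand{\Rtr}{R_{\mathrm{train}}}
\newcommand{\Rte}{R_{\mathrm{test}}}
\newcommand{\hRtr}{\hat{R}_{\mathrm{train}}}
\newcommand{\hRte}{\hat{R}_{\mathrm{test}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On Transfer Learning with Diverse Tasks: A Proof by Denoising}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the transfer learning guarantee of Tripuraneni, Jordan and Jin for tasks $f_j\circ\vh$ that share a representation $\vh$. The one non-routine step in that result is a chain rule for Gaussian complexity. Its original proof passes to covering numbers by Dudley's integral, composes covers, and returns by Sudakov's minoration. We replace all three steps by two observations: (1) least squares, run first for the representation and then for the task maps, denoises the composite class with an error controlled by the sum of the two complexities, and (2) Jensen's inequality turns denoising errors into a bound on Gaussian complexity. This proves the chain rule from first principles in about a page. It recovers the end-to-end theorem at full strength, with smaller constants and one assumption fewer. For $t$ tasks with $n$ samples each, a few more lines remove the factor $\log(nt)$ from the representation term and reduce it to $\log(2n)$ on the task term.
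\end{abstract}

\section{Introduction}
\label{sec:intro}
When a prediction problem comes with few labels, a common remedy is to learn features on related problems and fit only a small task-specific map on the new data. The statistical case for this practice is that the cost of the features is spread over all the related problems, while each problem pays separately only for its own map.

\citet{tjj2020} made this case precise. In their model, $t$ training tasks and one new task are generated by functions $f_j^\star\circ\hstar$, with task maps $f^\star_j\in\cF$ and a shared representation $\hstar\in\cH$. Their main theorem (Theorem~3 there) analyzes two-stage empirical risk minimization (ERM) with $n$ samples per training task and $m$ samples from the new task. For parametric classes of complexities $C(\cH)$ and $C(\cF)$, and training tasks of diversity $\nu$, it bounds the excess risk on the new task by
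\[
\tilde O\left(\frac1\nu\sqrt{\frac{C(\cH)+tC(\cF)}{nt}}+\sqrt{\frac{C(\cF)}{m}}\right).
\]
Most of the argument is standard uniform convergence. The difficulty lies in a chain rule (Theorem~7 there), which bounds the Gaussian complexity of the composite class by those of $\cH$ and $\cF$. Its proof has three stages. Dudley's entropy integral converts the complexity into covering numbers. A cover of the composite class is then assembled from a cover of $\cH$ and, over each of its points, $t$ covers of $\cF$. Finally, Sudakov's minoration, whose usual proof rests on a Gaussian comparison theorem, is applied twice to convert back. Since no covering number appears in the statement, one may ask:
\begin{center}
\textbf{Can the cost of the representation be separated from the cost of the tasks by a direct argument?}
\end{center}
We do this using a quantity that composes with almost no work: the mean squared error of denoising. Suppose that features $\vz$ and predictions $\vu$ are observed in Gaussian noise of level $\sigma$. Estimate $\vz$ by least squares, freeze the estimate, and fit the task maps by least squares on top of it. Expanding a square twice shows that the error is at most $4\sigma$ times the sum of the two (unnormalized) complexities. We apply this estimator, at geometrically decreasing noise levels, to the pair $(\vz,\vu)$ that attains the supremum in the Gaussian complexity. By Jensen's inequality, each level contributes at most a constant times that same sum.

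Our contributions are the following:
\begin{itemize}[leftmargin=.5cm]
\item We prove the chain rule from first principles (Theorem~\ref{thm:chain}). The proof uses the inequalities of Jensen and Cauchy--Schwarz, the Gaussian moment generating function, and one telescoping sum. It needs no covers or packings, no entropy integral, no minoration or comparison theorem, and no concentration or maximal inequality.
\item We deduce the main theorem of \citet{tjj2020} in full (Theorem~\ref{thm:main}) from this chain rule and one textbook bound for ERM. The assumption that the predictions $f\circ\vh$ are uniformly bounded is not needed. The entire proof is in Appendix~\ref{app:main}.
\item As a by-product, we remove every logarithmic dependence on the number of tasks (Theorem~\ref{thm:sharp}). We also show that a general chain rule of this form must lose a logarithm (Theorem~\ref{thm:lower}). Neither result is used in the proof of the main theorem.
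\end{itemize}

\subsection{Related Work}
General guarantees for learning a shared representation go back to \citet{baxter2000} and \citet{mpr2016}. The model, the definitions, and the division into a training bound and a test bound used below are all due to \citet{tjj2020}. Later work in this framework includes \citet{xu2021} on nonlinear task maps and \citet{watkins2023} on optimistic rates. We know of no earlier proof of their chain rule that avoids covering numbers.

An earlier chain rule is due to \citet{maurer2016}, with a Bernoulli counterpart by \citet{chu2023}. These rest on the majorizing measure theorem and the Bednorz--Lata{\l}a theorem, respectively. They carry no logarithm, but they measure $\cF$ by an average of Lipschitz quotients, so they do not give the statement needed here.

The link between least squares and Gaussian width is classical; see \citet{chatterjee2014}. \citet{pathak2026} and \citet{zadik2026} showed that the width is an integral of least squares risks over noise levels, and the latter used this to prove the majorizing measure theorem without Sudakov's minoration. We use a dyadic form of their identity in Theorem~\ref{thm:sharp}.

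Our change of measure is the Donsker--Varadhan argument behind the bounds of \citet{russo2016} and \citet{xu2017}. It was combined with chaining by \citet{asadi2018}, and with randomized chains by \citet{zhou2022}. Bounding information by estimation errors at coarser noise levels is a discrete, one-sided form of the identity of \citet{guo2005}. Closest in method is the recent preprint \citet{iesg2026} on sub-Gaussian comparison, where the posterior means of one vector observed at all noise levels serve as a multiscale decomposition. The principle that denoising errors control Gaussian suprema is therefore not ours. What we add is the two-stage denoiser, which makes these errors compose, and a finite version of the principle that is short enough to prove in place.

\section{Preliminaries}
\label{sec:prelim}
\textbf{Notation:} Vectors are bold, $\norm{\cdot}$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. The class $\cH$ consists of maps from $\cX\subseteq\R^d$ to $\R^r$, and the class $\cF$ of maps from $\R^r$ to $\R$. We write $\cF^{\otimes t}$ for the set of tuples $\vf=(f_1,\dots,f_t)$ with entries in $\cF$. All sets and classes are nonempty. As usual, we assume that empirical risk minimizers exist and that they and the suprema over function classes are measurable.

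\subsection{Tasks with a shared representation}
A task map $f$ determines a distribution on $\cX\times\cY$ by
\[
\PP_{f\circ\hstar}(\vx,y)=\PP_{\vx}(\vx)\,\PP_{y|\vx}\big(y\mid f\circ\hstar(\vx)\big).
\]
Task $j$ supplies samples $(\vx_{ji},y_{ji})$ from $\PP_{f_j^\star\circ\hstar}$. There are $n$ samples for each $j\in[t]$ and $m$ samples for $j=0$, all independent. For a loss $\ell$, set
\[
\hRtr(\vf,\vh)=\frac1{nt}\sum_{j=1}^t\sum_{i=1}^n\ell(f_j\circ\vh(\vx_{ji}),y_{ji}),\qquad
\hRte(f,\vh)=\frac1m\sum_{i=1}^m\ell(f\circ\vh(\vx_{0i}),y_{0i}),
\]
and let $\Rtr$ and $\Rte$ be their expectations at fixed arguments. Two-stage ERM first finds a minimizer $(\hat\vf,\hh)$ of $\hRtr$ over $\cF^{\otimes t}\times\cH$, and then a minimizer $\hat f_0$ of $\hRte(\cdot,\hh)$ over $\cF$. The quantity to be bounded is
\[
\text{Transfer Learning Risk}=\Rte(\hat f_0,\hh)-\Rte(f_0^\star,\hstar).
\]

\subsection{Measures of complexity}
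The Gaussian width of a subset $\cA$ of a Euclidean space is $w(\cA)=\E\sup_{\va\in\cA}\ip{\vg}{\va}$, where $\vg$ is standard Gaussian. A two-point set $\{\va,\va'\}$ has width $\frac12\E|\ip{\vg}{\va-\va'}|=\norm{\va-\va'}/\sqrt{2\pi}$, so
\begin{equation}
\operatorname{diam}(\cA)\le\sqrt{2\pi}\,w(\cA).\label{eq:diam}
\end{equation}
The Gaussian complexities of \citet{tjj2020} are normalized widths:
\begin{align*}
\G_{nt}(\cH)&=\tfrac1{nt}\,\E\, w\big(\{(\vh(\vx_{ji}))_{j\in[t],i\in[n]}:\vh\in\cH\}\big),\\
\G_{nt}(\cF^{\otimes t}\circ\cH)&=\tfrac1{nt}\,\E\, w\big(\{(f_j\circ\vh(\vx_{ji}))_{j\in[t],i\in[n]}:\vf\in\cF^{\otimes t},\ \vh\in\cH\}\big),\\
\bar\G_n(\cF)&=\tfrac1n\sup_{\vh\in\cH}\ \sup_{\vx_1,\dots,\vx_n\in\cX}w\big(\{(f\circ\vh(\vx_i))_{i\in[n]}:f\in\cF\}\big).
\end{align*}
For a family $\Phi$ of maps on a set $\cT$, we call $\Phi(\vz)=\{\phi(\vz):\phi\in\Phi\}$ the \emph{fiber} over $\vz\in\cT$, and write $\Phi(\cT)$ for the union of the fibers.

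\section{Main Results}
\label{sec:main}
We state the guarantee for each phase and then join the two through task diversity. Two assumptions are in force.

\begin{assumption}[Regularity]\label{as:reg}
The loss satisfies $|\ell|\le B$ and is $L$-Lipschitz in its first argument. Each $f\in\cF$ is $L(\cF)$-Lipschitz for the Euclidean norm.
\end{assumption}

\begin{assumption}[Realizability]\label{as:real}
We have $\hstar\in\cH$ and $f_0^\star,\dots,f_t^\star\in\cF$.
\end{assumption}

\citet{tjj2020} assume in addition that $|f\circ\vh|\le D_{\cX}$ on $\cX$ for all $f\in\cF$ and $\vh\in\cH$. We do not use this.

\subsection{Learning the representation}
The training phase sees a representation only through the training tasks, so its error is measured through them.

\begin{definition}
The \textbf{task-averaged representation difference} between $\vh\in\cH$ and $\hstar$ is
\[
\bar d_{\cF,\vf^\star}(\vh;\hstar)=\frac1t\sum_{j=1}^t\inf_{f\in\cF}\E_{(\vx,y)\sim\PP_{f_j^\star\circ\hstar}}\big[\ell(f\circ\vh(\vx),y)-\ell(f_j^\star\circ\hstar(\vx),y)\big].
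\]
\end{definition}

\begin{theorem}\label{thm:train}
Under Assumptions~\ref{as:reg} and~\ref{as:real}, with probability at least $1-\delta$,
\begin{align*}
\bar d_{\cF,\vf^\star}(\hh;\hstar)&\le\sqrt{2\pi}\,L\,\G_{nt}(\cF^{\otimes t}\circ\cH)+B\sqrt{\frac{8\log(1/\delta)}{nt}}\\
&\le51L\log_2(2nt)\big[L(\cF)\,\G_{nt}(\cH)+\bar\G_n(\cF)\big]+B\sqrt{\frac{8\log(1/\delta)}{nt}}.
\end{align*}
\end{theorem}

The first inequality is routine. The second is the chain rule, which is stated and proved in Appendix~\ref{app:chain}. In the original result the factor in front of the bracket is $4096L\log(nt)$, and there is a further term in $D_{\cX}$.

\subsection{Learning the new task}
Let $\cF_0$ be the class of new tasks to which we wish to transfer.

\begin{definition}
The \textbf{worst-case representation difference} between $\vh\in\cH$ and $\hstar$ is
\[
d_{\cF,\cF_0}(\vh;\hstar)=\sup_{f_0\in\cF_0}\inf_{f\in\cF}\E_{(\vx,y)\sim\PP_{f_0\circ\hstar}}\big[\ell(f\circ\vh(\vx),y)-\ell(f_0\circ\hstar(\vx),y)\big].
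\]
\end{definition}

\begin{theorem}\label{thm:test}
Under Assumptions~\ref{as:reg} and~\ref{as:real}, if $f_0^\star\in\cF_0$, then with probability at least $1-\delta$,
\[
\Rte(\hat f_0,\hh)-\Rte(f_0^\star,\hstar)\le d_{\cF,\cF_0}(\hh;\hstar)+\sqrt{2\pi}\,L\,\bar\G_m(\cF)+B\sqrt{\frac{8\log(1/\delta)}{m}}.
\]
\end{theorem}

The representation is frozen in this phase, so no chain rule is involved.

\subsection{Task diversity and the end-to-end guarantee}
Diversity asks that a representation which serves the training tasks on average also serve every task in $\cF_0$.

\begin{definition}\label{def:div}
For $\nu>0$ and $\epsilon\ge0$, the training tasks are $(\nu,\epsilon)$-\textbf{diverse} over $\cF_0$ if every $\vh\in\cH$ satisfies
\[
d_{\cF,\cF_0}(\vh;\hstar)\le\bar d_{\cF,\vf^\star}(\vh;\hstar)/\nu+\epsilon.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:real} hold, and let the training tasks be $(\nu,\epsilon)$-diverse over a class $\cF_0$ containing $f_0^\star$. With probability at least $1-2\delta$, the transfer learning risk is at most
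\[
\frac{51L\log_2(2nt)}{\nu}\big[L(\cF)\,\G_{nt}(\cH)+\bar\G_n(\cF)\big]+\sqrt{2\pi}\,L\,\bar\G_m(\cF)+B\sqrt{8\log(1/\delta)}\Big[\frac1{\nu\sqrt{nt}}+\frac1{\sqrt m}\Big]+\epsilon.
\]
\end{theorem}

For comparison, the bound of \citet[Theorem~3]{tjj2020} is
\[
O\Big(\frac{L\log(nt)}{\nu}\big[L(\cF)\,\G_{nt}(\cH)+\bar\G_n(\cF)\big]+L\bar\G_m(\cF)+\frac{LD_{\cX}}{\nu(nt)^2}+B\sqrt{\log(2/\delta)}\Big[\frac1{\nu\sqrt{nt}}+\frac1{\sqrt m}\Big]+\epsilon\Big).
\]
For $nt\ge2$, Theorem~\ref{thm:main} implies this term by term, since $\log_2(2nt)\le3\log(nt)$. For $nt=1$, it follows from Theorem~\ref{thm:test}, diversity, and the trivial bound $\bar d_{\cF,\vf^\star}\le2B$.

\section{Applications}
\label{sec:apps}
We now apply the denoising argument to sharpen Theorem~\ref{thm:main}, and then examine how much further a chain rule could go.

\subsection{Transfer from Many Tasks}
If $n$ is fixed and $t$ grows, the term $\log(nt)\,\bar\G_n(\cF)$ diverges, although the learner is only receiving more data. Summing the same denoising errors more carefully removes this defect.

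\begin{theorem}\label{thm:sharp}
Theorem~\ref{thm:main} remains true when its first term is replaced by
\[
\frac{216L}{\nu}\big[L(\cF)\,\G_{nt}(\cH)+\log_2(2n)\,\bar\G_n(\cF)\big].
\]
\end{theorem}

\subsection{The Remaining Logarithm}
For general families of Lipschitz maps, no chain rule has constant coefficients on both terms.

\begin{theorem}\label{thm:lower}
Fix $N$, and suppose that $c_1,c_2\ge1$ satisfy
\[
w(\Phi(\cT))\le c_1\Lambda\,w(\cT)+c_2\sup_{\vz\in\cT}w(\Phi(\vz))
\]
for all $\Lambda>0$, all $\cT\subseteq\R^N$, and all families $\Phi$ of $\Lambda$-Lipschitz maps from $\cT$ to $\R^N$. Then $c_1c_2\ge(\log N)/28$.
\end{theorem}

This is a statement about widths. We do not claim a matching lower bound on the transfer learning risk.

\section{Conclusion}
The guarantee of \citet{tjj2020} follows from a textbook bound for ERM and the fact that least squares errors add under composition. It would be interesting to know whether the factor $\log(2n)$ in Theorem~\ref{thm:sharp} is necessary for the risk itself, and whether denoising also simplifies the localized chain rule of \citet{watkins2023}.

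\newpage
\appendix
\begin{center}{\LARGE\bf Appendices}\end{center}

\section{Proofs in Section~\ref{sec:main}}
\label{app:main}
We first reduce Theorems~\ref{thm:train}--\ref{thm:main} to the chain rule, and then prove the chain rule.

\subsection{Proofs for the Two Phases}
Both phases use one standard bound, in the style of \citet{bartlett2002}. It rests on three textbook facts, which the original proof also uses. Let $\omega_1,\dots,\omega_N$ be independent random variables, and let $\tau_1,\dots,\tau_N$ be uniform signs, independent of each other and of the $\omega_i$.
\begin{itemize}[leftmargin=.5cm]
\item \emph{Symmetrization.} For a uniformly bounded family of tuples of real functions $(a_1,\dots,a_N)$, we have $\E\sup\sum_i(\E a_i(\omega_i)-a_i(\omega_i))\le2\,\E\sup\sum_i\tau_ia_i(\omega_i)$. (Introduce an independent copy of each $\omega_i$, and swap the two according to $\tau_i$.)
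\item \emph{Contraction} \citep[Lemma~26.9]{ssbd2014}. If $\cA\subseteq\R^N$ and each $\ell_i:\R\to\R$ is $L$-Lipschitz, then $\E\sup_{\va\in\cA}\sum_i\tau_i\ell_i(a_i)\le L\,\E\sup_{\va\in\cA}\sum_i\tau_ia_i$.
\item \emph{Bounded differences} \citep[Theorem~6.2]{blm2013}. If changing one $\omega_i$ changes $Z=Z(\omega_1,\dots,\omega_N)$ by at most $c$, then $Z\le\E Z+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\begin{lemma}\label{lem:erm}
Let $(\vx_i,y_i)$, $i\in[N]$, be independent, and let $\ell$ satisfy Assumption~\ref{as:reg}. Let $\cQ$ be a class of tuples $\vq=(q_1,\dots,q_N)$ of real functions on $\cX$, and put $\cQ(\mX)=\{(q_i(\vx_i))_{i\in[N]}:\vq\in\cQ\}$. If $\hat\vq$ minimizes $\hat R(\vq)=\frac1N\sum_i\ell(q_i(\vx_i),y_i)$ over $\cQ$, and $R=\E\hat R$, then with probability at least $1-\delta$,
\[
R(\hat\vq)-\inf_{\cQ}R\le\frac{\sqrt{2\pi}\,L}{N}\,\E\,w(\cQ(\mX))+B\sqrt{\frac{8\log(1/\delta)}{N}}.
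\]
\end{lemma}
\begin{proof}
Fix $\vq^\circ\in\cQ$. Since $\hat R(\hat\vq)\le\hat R(\vq^\circ)$, the difference $R(\hat\vq)-R(\vq^\circ)$ is at most $Z=\sup_{\cQ}(R-\hat R)-(R-\hat R)(\vq^\circ)$. Symmetrization and contraction give
\[
\E Z\le\frac{2L}N\,\E\sup_{\vq\in\cQ}\sum_i\tau_iq_i(\vx_i)\le\frac{2L}N\sqrt{\frac\pi2}\,\E\,w(\cQ(\mX)).
\]
The last step is Jensen's inequality, after writing a standard Gaussian as $\tau_i|g_i|$ with $\E|g_i|=\sqrt{2/\pi}$. Bounded differences with $c=4B/N$ now gives the claim with $R(\vq^\circ)$ in place of the infimum. As $R(\vq^\circ)$ decreases to the infimum along a sequence, the events on which the claim holds decrease, so their intersection has probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
By definition and realizability,
\[
\bar d_{\cF,\vf^\star}(\hh;\hstar)\le\Rtr(\hat\vf,\hh)-\Rtr(\vf^\star,\hstar)\le\Rtr(\hat\vf,\hh)-\inf\Rtr.
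\]
Lemma~\ref{lem:erm}, with $N=nt$ and $q_{ji}=f_j\circ\vh$, gives the first inequality. For the second, fix the covariates and set
\begin{equation}
\cT=\{(\vh(\vx_{ji}))_{j,i}:\vh\in\cH\},\qquad\Phi=\{(\vz_{ji})_{j,i}\mapsto(f_j(\vz_{ji}))_{j,i}:\vf\in\cF^{\otimes t}\},\qquad W=nt\,\bar\G_n(\cF).\label{eq:instance}
\end{equation}
The maps in $\Phi$ are $L(\cF)$-Lipschitz. Each fiber is a Cartesian product of $t$ sets of width at most $n\bar\G_n(\cF)$, so its width is at most $W$. Apply Theorem~\ref{thm:chain}, divide by $nt$, average over the covariates, and use $20\sqrt{2\pi}<51$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Condition on the training data, which fixes $\hh$. Lemma~\ref{lem:erm}, with $N=m$ and $q_i=f\circ\hh$, shows that with probability at least $1-\delta$,
\[
\Rte(\hat f_0,\hh)\le\inf_{f\in\cF}\Rte(f,\hh)+\sqrt{2\pi}\,L\,\bar\G_m(\cF)+B\sqrt{8\log(1/\delta)/m}.
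\]
Since $f_0^\star\in\cF_0$, the infimum is at most $\Rte(f_0^\star,\hstar)+d_{\cF,\cF_0}(\hh;\hstar)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds of Theorems~\ref{thm:train} and~\ref{thm:test} hold together with probability at least $1-2\delta$. Substitute the first into the second, using Definition~\ref{def:div} at $\vh=\hh$.
\end{proof}

\subsection{A Chain Rule by Denoising}
\label{app:chain}
We start from the basic inequality for least squares. Ties are always broken by a fixed ordering.

\begin{lemma}\label{lem:ls}
Let $\cA$ be a finite subset of a Euclidean space, $\vc$ any point of that space, $\vxi$ a standard Gaussian vector, and $\sigma>0$. If $\hat\va$ is the point of $\cA$ nearest to $\vc+\sigma\vxi$, then for every $\va\in\cA$,
\[
\E\norm{\hat\va-\vc}^2\le\norm{\va-\vc}^2+2\sigma\,w(\cA).
\]
\end{lemma}
\begin{proof}
Expanding $\norm{\hat\va-\vc-\sigma\vxi}^2\le\norm{\va-\vc-\sigma\vxi}^2$ gives $\norm{\hat\va-\vc}^2\le\norm{\va-\vc}^2+2\sigma\ip{\vxi}{\hat\va-\va}$. Take expectations.
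\end{proof}

\begin{theorem}[Chain rule]\label{thm:chain}
Let $\cT\subseteq\R^M$, and let $\Phi$ be a family of $\Lambda$-Lipschitz maps from $\cT$ to $\R^N$ whose fibers all have width at most $W$. Then
\[
w(\Phi(\cT))\le20\log_2(2N)\,\big(\Lambda\,w(\cT)+W\big).
\]
\end{theorem}

\begin{proof}
By monotone convergence, the width of a set is the supremum of the widths of its finite subsets. So we may take $\cT$ and $\Phi$ finite and $W<\infty$. If $\Lambda w(\cT)=0$, all fibers coincide and the claim is trivial. Otherwise rescale $\cT$ so that $\Lambda=1$, and put
\[
C=w(\cT)+W,\qquad\sigma_k=\pi C\,2^{-k},\qquad K=\lfloor\log_2N\rfloor.
\]
Let $\vg$ be standard Gaussian in $\R^N$, and let $(\phi,\vz)\in\Phi\times\cT$ maximize $\ip{\vg}{\phi(\vz)}$. Write $\vu=\phi(\vz)$ and $\vth=(\vz,\vu)$. These are functions of $\vg$, and $w(\Phi(\cT))=\E\ip{\vg}{\vu}$.

For $k\in[K]$, form the noisy copy $\vs_k=\vth+\sigma_k\vxi_k$, where the $\vxi_k$ are standard Gaussian in $\R^M\times\R^N$, independent of each other and of $\vg$. Denoise it in two stages:
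\begin{align*}
\vz_k&=\text{the point of $\cT$ nearest to the first block of $\vs_k$},\\
\vu_k&=\text{the point of $\Phi(\vz_k)$ nearest to the second block of $\vs_k$}.
\end{align*}
Fix also any deterministic $\vz_0\in\cT$ and $\vu_0\in\Phi(\vz_0)$. Put $\vth_k=(\vz_k,\vu_k)$ and $e_k=\E\norm{\vth-\vth_k}^2$.

\medskip\noindent\emph{Step 1: the errors add.} Let $k\ge1$. Given $\vg$, Lemma~\ref{lem:ls} with $\cA=\cT$ and $\vc=\va=\vz$ yields $b_k:=\E\norm{\vz-\vz_k}^2\le2\sigma_kw(\cT)$. Given $\vg$ and the first block of $\vxi_k$, apply it again with $\cA=\Phi(\vz_k)$, $\vc=\vu$ and $\va=\phi(\vz_k)$. Since $\norm{\phi(\vz_k)-\vu}\le\norm{\vz_k-\vz}$, this yields $\E\norm{\vu-\vu_k}^2\le b_k+2\sigma_kW$. Hence
\begin{equation}
e_k\le2b_k+2\sigma_kW\le4\sigma_kC.\label{eq:error}
\end{equation}
For $k=0$, \eqref{eq:diam} bounds both $\norm{\vz-\vz_0}$ and $\norm{\vu-\vu_0}\le\norm{\vz-\vz_0}+\norm{\phi(\vz_0)-\vu_0}$ by $\sqrt{2\pi}\,C$. So $e_0\le4\pi C^2=4\sigma_0C$ as well.

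\medskip\noindent\emph{Step 2: one change of measure.} Fix $k\in[K]$, let $\vs=(\vs_1,\dots,\vs_k)$, and let $\gamma_i$ be the density of $\sigma_i\vxi_i$. Consider
\[
p(\vs\mid\vg)=\prod_{i=1}^k\gamma_i(\vs_i-\vth),\qquad q(\vs)=\prod_{i=1}^k\gamma_i(\vs_i-\vth_{i-1}).
\]
The first is the density of $\vs$ given $\vg$. The second does not involve $\vg$, because $\vth_0$ is constant and each later $\vth_i$ is a function of $\vs_i$. It integrates to one, as is seen by integrating out $\vs_k,\dots,\vs_1$ in turn. The vector $\vv=(\vu_k-\vu_{k-1})/\sigma_k$ is also a function of $\vs$, so
\[
\E\Big[\frac{q(\vs)}{p(\vs\mid\vg)}\,e^{\ip{\vg}{\vv}-\norm{\vv}^2/2}\Big]=\int q(\vs)\,\E_{\vg}\Big[e^{\ip{\vg}{\vv(\vs)}-\norm{\vv(\vs)}^2/2}\Big]\,d\vs=1.
\]
Jensen's inequality gives $\E\ip{\vg}{\vv}\le\frac12\E\norm{\vv}^2+\E\log(p/q)$. Since $\vxi_i$ is independent of $\vth-\vth_{i-1}$,
\[
\E\log\frac pq=\sum_{i=1}^k\frac{\E\norm{\vth-\vth_{i-1}+\sigma_i\vxi_i}^2-\E\norm{\sigma_i\vxi_i}^2}{2\sigma_i^2}=\sum_{i=1}^k\frac{e_{i-1}}{2\sigma_i^2}.
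\]
Multiply by $\sigma_k$, and use $\E\norm{\vu_k-\vu_{k-1}}^2\le2e_k+2e_{k-1}$ followed by Step~1:
\begin{equation}
\E\ip{\vg}{\vu_k-\vu_{k-1}}\le\frac{e_k+e_{k-1}}{\sigma_k}+\sigma_k\sum_{i=1}^k\frac{e_{i-1}}{2\sigma_i^2}\le12C+4C\sum_{i=1}^k\frac{\sigma_k}{\sigma_i}\le20C.\label{eq:step}
\end{equation}

\medskip\noindent\emph{Step 3: summation.} We have $\E\ip{\vg}{\vu_0}=0$. By Cauchy--Schwarz, Step~1 and $N<2^{K+1}$, we also have $\E\ip{\vg}{\vu-\vu_K}\le\sqrt{Ne_K}\le\sqrt{8\pi}\,C\le6C$. Therefore
\begin{equation}
w(\Phi(\cT))\le6C+\sum_{k=1}^K\E\ip{\vg}{\vu_k-\vu_{k-1}}\le(6+20K)\,C,\label{eq:sum}
\end{equation}
which is at most $20C\log_2(2N)$.
\end{proof}

\section{Proofs in Section~\ref{sec:apps}}

\subsection{Transfer from Many Tasks}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Run the proof of Theorem~\ref{thm:chain} on the instance \eqref{eq:instance}, with $N=nt$ and the same reductions and notation. Let $S=\sum_{k=0}^Ke_k/\sigma_k$. Sum the first bound in \eqref{eq:step} over $k$. Its first term contributes at most $3S$. Its second contributes at most $2S$, because $\sum_{k\ge i}\sigma_k\le2\sigma_i$. So \eqref{eq:sum} gives $w(\Phi(\cT))\le6C+5S$, and it remains to bound $S$.

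The feature errors telescope, as in \citet{pathak2026} and \citet{zadik2026}. With $\vxi$ standard Gaussian in $\R^M$ and independent of $\vz$, let
\[
\psi(\sigma)=\E\max_{\vz'\in\cT}\Big[\ip{\vxi}{\vz'-\vz}-\frac{\norm{\vz'-\vz}^2}{2\sigma}\Big]\in[0,w(\cT)].
\]
When $\sigma=\sigma_k$ and $\vxi$ is the first block of $\vxi_k$, the maximum is attained at $\vz_k$. Using the same point at $\sigma_{k-1}=2\sigma_k$ gives $\psi(\sigma_{k-1})\ge\psi(\sigma_k)+b_k/(4\sigma_k)$. Hence $\sum_{k=1}^Kb_k/\sigma_k\le4w(\cT)$.

Next, each fiber lies in a product of $t$ sets of width at most $W/t$. By \eqref{eq:diam}, its diameter is at most $\Delta=W\sqrt{2\pi/t}$. Thus $\norm{\vu-\vu_k}\le\norm{\vz-\vz_k}+\Delta$, and so $e_k\le3b_k+2\Delta^2$. We use this for $1\le k\le\lfloor\log_2t\rfloor$, where
\[
\sum_k\frac{2\Delta^2}{\sigma_k}\le\frac{4\pi W^2}{t}\cdot\frac{2t}{\pi C}\le8W.
\]
At most $1+\log_2n$ values of $k\in[K]$ remain, and for these we use the first bound in \eqref{eq:error}. Together with $e_0/\sigma_0\le4C$, this gives $S\le4C+12w(\cT)+8W+2W(1+\log_2n)$. Therefore
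\[
w(\Phi(\cT))\le86\,w(\cT)+(76+10\log_2n)\,W\le86\big(w(\cT)+W\log_2(2n)\big).
\]
Undo the rescaling, use this bound in place of Theorem~\ref{thm:chain} in the proof of Theorem~\ref{thm:train}, and note that $86\sqrt{2\pi}<216$.
\end{proof}

\subsection{The Remaining Logarithm}
We use Doob's inequality: a square-integrable martingale $(Y_k)_{k\in[N]}$ satisfies $\E\max_kY_k^2\le4\,\E Y_N^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cT=\prod_{i=1}^N[-1/i,1/i]$, so that $w(\cT)\ge\sqrt{2/\pi}\,\log N$. Put $\eta=1/(4c_1)$. For $\rho\ge0$, let $\mD(\rho)$ be the diagonal matrix with entries $\max(0,1-i\eta^2\rho^2)$, $i\in[N]$. Let $\Phi$ consist of the maps
\[
\phi_{\va}(\vz)=\mD(\norm{\va-\vz})\,\va,\qquad\va\in\cT.
\]
Since $\phi_{\va}(\va)=\va$, we have $\Phi(\cT)\supseteq\cT$. The curve $\rho\mapsto\mD(\rho)\va$ is continuous and piecewise smooth. Its derivative has at most $(\eta\rho)^{-2}$ nonzero coordinates, each of size at most $2\eta^2\rho$. So every $\phi_{\va}$ is $2\eta$-Lipschitz.

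Fix $\vz\in\cT$. For $\va\in\cT$, write $\rho=\norm{\va-\vz}$ and $\mD=\mD(\rho)$. If $\mD$ has $k\ge1$ nonzero entries, they are the first $k$, and $\rho\le1/(\eta\sqrt k)$. Moreover, $\mD$ is a convex combination of the projections onto the first $0,1,\dots,N$ coordinates. Hence
\[
\ip{\vg}{\phi_{\va}(\vz)}=\ip{\mD\vg}{\va-\vz}+\ip{\vg}{\mD\vz}\le\frac1\eta\max_{k\in[N]}\Big(\frac1k\sum_{i\le k}g_i^2\Big)^{1/2}+\max_{k\in[N]}\Big|\sum_{i\le k}g_iz_i\Big|.
\]
The averages $\frac1k\sum_{i\le k}g_i^2$ form a martingale when read from $k=N$ down to $k=1$. By Doob's and Jensen's inequalities, the first maximum has mean at most $(4\,\E g_1^4)^{1/4}<2$, and the second has mean at most $2\norm{\vz}<3$. So every fiber has width at most $2/\eta+3\le11c_1$. The hypothesis with $\Lambda=2\eta$ now gives $w(\cT)\le\frac12w(\cT)+11c_1c_2$. Thus $c_1c_2\ge w(\cT)/22\ge(\log N)/28$.
\end{proof}

\end{document}
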